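\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\widehat K}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}

\title{Sharp condition numbers for the $hp$-BEM: the hypersingular operator in 3D and the limits of diagonal scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $hp$-Galerkin matrix of the 3D hypersingular operator in the hierarchical triangular basis analyzed by F\"uhrer, Melenk, Praetorius, and Rieder. On quasi-uniform, shape regular meshes, its condition number has the exact order $p^6+p^2/h$. Jacobi scaling gives $p^3+p/(h\log p)$, and the best diagonal scaling, which we construct, gives $p^2\log p+1/h$. The corresponding orders for the mass and stiffness matrices are also determined. A change of the edge functions yields $p^2+1/h$, which is optimal among all diagonally scaled bases consisting of the hat functions and of functions that vanish at the vertices. The results on scaling extend to locally refined, shape regular meshes. For the Gau\ss--Lobatto basis on quasi-uniform parallelogram meshes the order is $p/h$, which corrects an earlier estimate.
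\end{abstract}

\section{Introduction}

High order boundary element methods produce dense linear systems whose conditioning depends strongly on the shape functions. For the hypersingular operator on triangulated surfaces, F\"uhrer, Melenk, Praetorius, and Rieder \cite{FMPR} proved that an overlapping Schwarz method with dense solvers on the vertex patches is robust in the mesh size $h$ and the degree $p$; see also \cite{KMR20}. For the unpreconditioned matrix in a hierarchical basis of Karniadakis--Sherwin type \cite{KS,Zag}, they obtained the upper bound $p^6+p^2/h$. Their computations indicated growth like $p^{5.5}$, and like $p^{2.5}$ after diagonal scaling, which they left unanalyzed. This raises two questions. Can the upper bound be improved? How close can a diagonal matrix come to the patch solvers?

We answer both, and we also treat the mass and stiffness matrices considered in \cite{FMPR}. On quasi-uniform, shape regular triangulations and for $p\ge3$, the condition numbers are bounded above and below by constant multiples of the following quantities.
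\begin{center}
\begin{tabular}{lccc}
\toprule
 & mass & hypersingular & stiffness\\
\midrule
no scaling & $p^6$ & $p^6+p^2/h$ & $p^6+p^4/h^2$\\
Jacobi scaling & $p^4$ & $p^3+p/(h\log p)$ & $p^2+p/h^2$\\
best diagonal scaling & $p^4$ & $p^2\log p+1/h$ & $p^2+1/h^2$\\
\bottomrule
\end{tabular}
\end{center}
Thus the bounds of \cite{FMPR} for this basis are sharp, and both measured exponents are preasymptotic. For the hypersingular operator, Jacobi scaling misses the optimum by the factor $p/\log p$. The optimum is attained by explicit weights that depend only on the degree and the support size of each basis function. Different edge functions remove the remaining logarithm. No further gain is possible by diagonal scaling as long as the basis consists of the hat functions and of functions that vanish at the vertices.

Two effects are responsible. First, every $L^2$-normalized cell function of degree $n$ has hypersingular energy of order $n\log n$ on the reference element, whereas normalized linear combinations reach $n^2$. Second, a polynomial concentrated at a vertex has energy $p^{-2}$, but its expansion contains a full hat function, which the edge functions must cancel.

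For tensor product elements, sharp estimates in $L^2$ and $H^1$ go back to \cite{MP,HGK,Mel}, and \cite{MP} includes diagonal scaling of the interior modes. Diagonal scaling of the $h$-version BEM is analyzed in \cite{AMT}. By \cite{vdS}, Jacobi scaling is optimal up to the maximal number of nonzero entries in a row, which says little for dense matrices. The high energy of hat functions is a known obstacle in the $p$-version. It is avoided by special basis functions \cite{AG,Heu} or by redundant frames \cite{HW}, and our lower bounds do not apply to those constructions. The $L^2$-orthogonal edge polynomials in our modified basis have been used for mass matrices, see \cite{AJ,HW}. We know of no earlier lower bounds for the hypersingular matrix in the basis of \cite{FMPR}, and of no analysis of its diagonal scalings.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:tools} provides tools for Sobolev norms and polynomials. Section~\ref{sec:ref} studies the basis on the reference triangle. Section~\ref{sec:main} contains the main results: Theorems~\ref{thm:plain}--\ref{thm:best} establish the table, Theorem~\ref{thm:other} concerns other bases, and Theorem~\ref{thm:GL} concerns quadrilaterals. Statements of \cite{FMPR} are numbered as in its arXiv version.

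We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. The constant may depend on the surface, the bilinear form, the shape regularity and, where it is assumed, the quasi-uniformity of the mesh. It never depends on $h$ or on polynomial degrees. Symmetric matrices are compared as quadratic forms.

\section{The discrete problem}\label{sec:setting}

\subsection{Norms and bilinear forms}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with connected boundary, and let $\Gamma$ be $\partial\Omega$ or a connected, open Lipschitz piece of it. Put $\widetilde H^0(\Gamma)=L^2(\Gamma)$. Let $\widetilde H^1(\Gamma)$ be the space of functions whose zero extension belongs to $H^1(\partial\Omega)$, and let $\widetilde H^{1/2}(\Gamma)$ be the interpolation space halfway between them. Throughout,
\[
s\in\{0,\tfrac12,1\},\qquad \sigma_0(n)=1,\quad \sigma_{1/2}(n)=\log n,\quad \sigma_1(n)=n .
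\]
We denote the norm of $\widetilde H^s(\Gamma)$ by $\|\cdot\|_s$ and fix an inner product with $a_s(u,u)\sim\|u\|_s^2$. For $s=1/2$, the form of the hypersingular operator, with the usual rank-one stabilization if $\Gamma$ is closed, has this property \cite[Section~2.1]{FMPR}.

We use standard facts on Sobolev and interpolation spaces from \cite{McL,Tar}. In particular, interpolation halfway between two weighted $\ell^2$-spaces produces the geometric mean of the weights, with absolute constants.

\subsection{Meshes and matrices}

Let $\T$ be a regular, shape regular triangulation of $\Gamma$ into planar triangles, with at least one vertex not on $\partial\Gamma$. Each $K\in\T$ has diameter $h_K$ and an affine map $F_K\colon\K\to K$ from the reference triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Let $p\ge3$, and let $\widetilde S^p(\T)$ consist of the continuous piecewise polynomials of degree $p$ that vanish on $\partial\Gamma$.

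For a basis $(\varphi_\nu)$ of this space, $h_\nu$ is the diameter of the support of $\varphi_\nu$, and $\uu$ is the coefficient vector of $u$. The Galerkin matrix is $A=(a_s(\varphi_\nu,\varphi_\mu))$, and $D_J$ is its diagonal. The mesh will enter the scaled problems only through
\begin{equation}\label{eq:Lambda}
\Lambda_s:=\max_{0\ne u\in\widetilde S^1(\T)}\frac{\sum_z h_z^{2-2s}u(z)^2}{\|u\|_s^2},
\end{equation}
where $z$ runs over the vertices not on $\partial\Gamma$. By Lemma~\ref{lem:global} below, $\Lambda_s$ has the order of the condition number of the Jacobi-scaled matrix for piecewise linears.

\subsection{Shape functions}

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates on $\K$, and set
\[
t=\lambda_1+\lambda_2,\qquad \xi=(\lambda_1-\lambda_2)/t,\qquad dx=\tfrac t2\,d\xi\,dt .
\]
Let $\ell_m$ be the Legendre polynomials and $L_m=(\ell_m-\ell_{m-2})/(2m-1)$, so that $L_m'=\ell_{m-1}$. For $m\ge2$ and $n>m$ define
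\[
f_m(\xi)\propto(1-\xi^2)P^{(2,2)}_{m-2}(\xi),\qquad g_{m,n}(t)\propto t^m(1-t)P^{(2m+1,2)}_{n-m-1}(1-2t),
\]
normalized by $\int_{-1}^1f_m^2\,d\xi=\int_0^1g_{m,n}^2\,t\,dt=1$. Thus $f_m$ is the normalized associated Legendre function of order two. Up to signs and indexing, the basis of \cite[Section~2.3]{FMPR} is the following.

\begin{definition}\label{def:basis}
The vertex functions are $\lambda_1,\lambda_2,\lambda_3$. The functions of the edge $\lambda_3=0$ are
\[
\eps_m=c_m\,t^mL_m(\xi),\qquad c_m=\sqrt{(2m-1)/2},\qquad 2\le m\le p,
\]
and those of the other edges arise by permuting the $\lambda_k$. The cell functions are
\[
\phi_{m,n}=\sqrt2\,f_m(\xi)g_{m,n}(t),\qquad 2\le m<n\le p .
\]
The global basis is assembled with the maps $F_K$, adjusting signs across edges.
\end{definition}

The function $\eps_m$ has degree $m$, and $\phi_{m,n}$ has degree $n$. The cell functions form an $L^2$-orthonormal basis of the space $P_0^p$ of polynomials in $P^p=P^p(\K)$ that vanish on $\partial\K$. Hence
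\[
W_n:=\operatorname{span}\{\phi_{m,n}:2\le m<n\}=P_0^n\ominus P_0^{n-1}
\]
is invariant under permutations of the $\lambda_k$.

We split $v\in P^p$ into its vertex, edge, and cell parts:
\begin{equation}\label{eq:split}
v=v_V+\sum_e v_e+v_I,\qquad v_I=\sum_{n=3}^p w_n,\quad w_n\in W_n .
\end{equation}
By symmetry, edge estimates need only be proved for $e=\{\lambda_3=0\}$. There,
\begin{equation}\label{eq:alpha}
v_e=\sum_{m=2}^p\alpha_m\eps_m,\qquad \alpha_m=c_m\int_{-1}^1(v|_e)'\,\ell_{m-1}\,d\xi .
\end{equation}
On $\K$ and on $(-1,1)$, we denote the $L^2$-norm and inner product by $\|\cdot\|$ and $(\cdot,\cdot)$. The norm of $H^s(\K)$ is $\|\cdot\|_{s,\K}$.

\section{Sobolev norms and polynomial inequalities}\label{sec:tools}

\subsection{Localization}

\begin{lemma}\label{lem:loc}
Let $u\in\widetilde S^p(\T)$ and $\widehat u_K=u\circ F_K$.
\begin{enumerate}[(i)]
\item If $\widehat u_K$ vanishes on an edge of $\K$, then $h_K^{2-2s}\|\widehat u_K\|_{s,\K}^2\lesssim\|u\|_s^2$. If $u$ is supported in $K$, then $\|u\|_s^2\lesssim h_K^{2-2s}\|\widehat u_K\|^2_{\widetilde H^s(\K)}$.
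\item There is a linear operator $J_h\colon L^2(\Gamma)\to\widetilde S^1(\T)$ with
\[
\|J_hu\|_s^2+\sum_Kh_K^{2-2s}\|(u-J_hu)\circ F_K\|_{s,\K}^2\lesssim\|u\|_s^2 .
\]
\item We have $\Lambda_s\gtrsim1$. If $\T$ is quasi-uniform, then $\Lambda_s\sim h^{-2s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $s=0,1$, both bounds follow from scaling and the Poincar\'e inequality. The second one extends to $s=1/2$ by interpolation. For the first, note that
\[
h_K\|\widehat u_K\|_{1/2,\K}^2\sim|u|^2_{H^{1/2}(K)}+h_K^{-1}\|u\|_{L^2(K)}^2\lesssim|u|^2_{H^{1/2}(\Gamma)}+\|u\|^2_{L^4(\Gamma)},
\]
with Slobodeckij seminorms, and use $H^{1/2}(\Gamma)\subset L^4(\Gamma)$.

(ii) The Scott--Zhang operator of \cite[Section~3.2]{AFFKP} is bounded in $L^2(\Gamma)$ and $\widetilde H^1(\Gamma)$. It also satisfies $\|u-J_hu\|_{L^2(K)}\lesssim h_K\|\nabla u\|_{L^2(\omega_K)}$, where $\omega_K$ is the element patch. This gives the estimate for all $u\in\widetilde H^s(\Gamma)$ if $s=0,1$, and we interpolate.

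(iii) A hat function satisfies $\|\varphi_z\|_s^2\lesssim h_z^{2-2s}$, so $\Lambda_s\gtrsim1$. On quasi-uniform meshes the numerator of \eqref{eq:Lambda} is equivalent to $h^{-2s}\|u\|_0^2$. It therefore suffices to find $u\in\widetilde S^1(\T)$ with $\|u\|_1\lesssim1\lesssim\|u\|_0$. For $h$ below a fixed threshold, take the nodal interpolant of a fixed nonzero Lipschitz function vanishing on $\partial\Gamma$. Otherwise take a hat function.
\end{proof}

\subsection{Inverse estimates}

\begin{proposition}
For $v\in P^p$, $p\ge2$, and every edge $e$ of $\K$,
\begin{align}
\|v\|_{1,\K}&\lesssim p^{2-2s}\|v\|_{s,\K},&\|v\|_{L^2(e)}&\lesssim p\|v\|,\label{eq:inv1}\\
\|v\|_\infty&\lesssim p^{2-2s}\|v\|_{s,\K}\quad(s<1),&\|v\|_\infty^2&\lesssim\log p\,\|v\|_{1,\K}^2.\label{eq:inv2}
\end{align}
\end{proposition}

\begin{proof}
The estimates with integer order norms are in \cite[Theorem~4.76]{Sch}. The first estimate for $s=1/2$ is the one-element case of \cite[Corollary~3.3]{KMR23}. Finally, $\|v^2\|_\infty\lesssim p^2\|v^2\|\lesssim p^2\|v\|_{1/2,\K}^2$ by the embedding into $L^4$.
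\end{proof}

We also use Markov's inequality $\|\nabla v\|_\infty\lesssim p^2\|v\|_\infty$. For univariate polynomials of degree $p$ we use
\[
\|g\|_\infty\lesssim p\|g\|,\qquad \|g'\|\lesssim p^2\|g\|,\qquad \int_{-1}^1(1-\xi^2)(g')^2\le p(p+1)\|g\|^2,
\]
together with $\|\ell_m'\|^2=2\|\ell_m'\|_\infty=m(m+1)$.

\begin{lemma}\label{lem:dyadic}
If the polynomials $v_n\in P^n$, $n\ge1$, are mutually $L^2$-orthogonal, then
\[
\Bigl\|\sum_nv_n\Bigr\|_{1,\K}^2\lesssim\sum_nn^4\|v_n\|^2 .
\]
\end{lemma}

\begin{proof}
For $N=1,2,4,\dots$ put $V_N=\sum_{N/2<n\le N}v_n$. If $M\le N$, integration by parts and \eqref{eq:inv1} give
\[
|(\nabla V_M,\nabla V_N)|\lesssim(M^4+M^3N)\|V_M\|\|V_N\|\lesssim\frac MN\,\bigl(M^2\|V_M\|\bigr)\bigl(N^2\|V_N\|\bigr).
\]
Now sum over $M$ and $N$, using the geometric decay of $M/N$.
\end{proof}

\subsection{Two differential operators}

Let $\partial_{kl}=\partial_{\lambda_k}-\partial_{\lambda_l}$, and define
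\[
E(v,w)=\sum_{k<l}(\lambda_k\lambda_l\,\partial_{kl}v,\partial_{kl}w),\qquad\LL_0=-\sum_{k<l}\partial_{kl}\,\lambda_k\lambda_l\,\partial_{kl}.
\]
We abbreviate $E(v)=E(v,v)$. Integration by parts produces no boundary terms, so $(\LL_0v,w)=E(v,w)$. It is classical that $\LL_0$ acts on $P^k\ominus P^{k-1}$ as multiplication by $k(k+2)$, see \cite{BS}. If $Q_k$ is the orthogonal projection onto this space, then $\sum_kk^2\|Q_kv\|^2\le E(v)\lesssim\|v\|_{1,\K}^2$ on $H^1(\K)$. Interpolation gives
\begin{equation}\label{eq:spectral}
\sum_k(k+1)\|Q_kv\|^2\lesssim\|v\|^2_{1/2,\K}.
\end{equation}

The next lemma restates the differential equations of the Jacobi polynomials with parameters $(2,2,2)$ on the triangle. Put
\[
\mu=\sum_k\frac1{\lambda_k},\qquad\LL=\LL_0+\mu,\qquad\LL_{kl}=-\partial_{kl}\,\lambda_k\lambda_l\,\partial_{kl}+\frac{(\lambda_k+\lambda_l)^2}{\lambda_k\lambda_l}.
\]

\begin{lemma}\label{lem:L}
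We have $\LL_{12}\phi_{m,n}=m(m+1)\phi_{m,n}$ and $\sum_{k<l}\LL_{kl}=\LL+3$. On $W_n$, the operator $\LL$ is multiplication by $n(n+2)$. In particular, in \eqref{eq:split},
\begin{equation}\label{eq:G}
\sum_nn(n+2)\|w_n\|^2=E(v_I)+(\mu v_I,v_I).
\end{equation}
\end{lemma}

\begin{proof}
In collapsed coordinates, $\LL_{12}=-\partial_\xi(1-\xi^2)\partial_\xi+4/(1-\xi^2)$ is the associated Legendre operator. This proves the first identity, and the second is a direct calculation. Thus $\LL_{12}$ preserves $W_n$. By symmetry, so do all $\LL_{kl}$, and hence $\LL$. For $w\in W_n$, the polynomial $\LL w-n(n+2)w$ lies in $W_n$ and has degree less than $n$, so it vanishes.
\end{proof}

\section{The basis on the reference triangle}\label{sec:ref}

\subsection{Energies of the shape functions}

For $I=(-1,1)$ and for $I=\R$, write $|f|_I^2=\int_I\int_I|f(x)-f(y)|^2|x-y|^{-2}\,dx\,dy$. We extend $f_m$ to $\R$ by zero.

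\begin{lemma}\label{lem:1d}
For $m\ge2$, we have $|f_m|_{(-1,1)}^2\sim|f_m|_\R^2\sim m\log m$ and $\|f_m'\|^2\sim m^3$.
\end{lemma}

\begin{proof}
We first compute $|\ell_m|^2_{(-1,1)}$. The difference quotient $\delta(x,y)=(\ell_m(x)-\ell_m(y))/(x-y)$ equals $\ell_m'(x)+(x-y)R(x,y)$, where $R$ is a polynomial of degree at most $m-2$. By symmetry, orthogonality, and integration by parts,
\[
|\ell_m|_{(-1,1)}^2=2\,\mathrm{p.v.}\!\iint\ell_m(x)\frac{\delta(x,y)}{x-y}\,dy\,dx=2\int_{-1}^1\ell_m\ell_m'\log\frac{1+x}{1-x}\,dx=2\int_{-1}^1\frac{1-\ell_m^2}{1-x^2}\,dx .
\]
The Christoffel--Darboux formula reads
\[
\frac{\ell_{j-1}\mp\ell_j}{1\mp x}=\frac1j\sum_{k<j}(\pm1)^{j-1-k}(2k+1)\ell_k .
\]
Integrating the product of these two identities gives $\int(\ell_{j-1}^2-\ell_j^2)/(1-x^2)=2/j$. Hence $|\ell_m|_{(-1,1)}^2=4\sum_{j\le m}1/j$.

By Legendre's equation, $f_m$ is a multiple of
\[
F_m:=-\frac{(1-\xi^2)\ell_m''}{m(m+1)}=\ell_m-R_m,\qquad R_m=\frac{2\xi\ell_m'}{m(m+1)} .
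\]
The classical norms of associated Legendre functions give $\|F_m\|^2\sim1/m$ and $\int f_m^2/(1-\xi^2)=(2m+1)/4$. Moreover, $\|R_m\|\lesssim1/m$ and $\|R_m'\|\lesssim m$, so $|R_m|_{(-1,1)}\lesssim1$ by interpolation. Therefore $|F_m|^2_{(-1,1)}\sim\log m$ for large $m$, and by positivity for all $m\ge2$. The first claim follows, because $|f_m|_\R^2=|f_m|_{(-1,1)}^2+4\int f_m^2/(1-\xi^2)$.

Finally, $\|F_m'\|\le\|\ell_m'\|+\|R_m'\|\lesssim m$, while $m\|F_m'\|\gtrsim F_m'(1)=(m-1)(m+2)/4$.
\end{proof}

\begin{lemma}\label{lem:g}
For fixed $n$ and $r=1,2$, the integral $\int_0^1t^{1-r}g_{m,n}g_{m',n}\,dt$ vanishes if $|m-m'|\ge r$. For $m=m'$ it has the order $(n/m)^{2r-1}$.
\end{lemma}

\begin{proof}
Put $\alpha=2m+1$, $j=n-m-1$, and $\omega=t^\alpha(1-t)^2$. Let $\pi$ be the orthonormal polynomial of degree $j$ for the weight $\omega$. If $m'\ge m+r$, the integrand is $\omega\pi$ times a polynomial of degree $j-r$, so the integral vanishes.

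For $m'=m$ the integral is $I_r:=\int t^{-r}\omega\pi^2$, where $I_0=1$. Integrating the derivative of $t^{1-r}(1-t)\omega\pi^2$ gives
\[
(\alpha+1-r)(I_r-I_{r-1})-3I_{r-1}+2\int_0^1t^{1-r}(1-t)\,\omega\pi\pi'\,dt=0 .
\]
For $r=1$ the last integral is $-j$. For $r=2$ we use that $\int\omega\pi\chi/t=\chi(0)\int\omega\pi/t$ for all polynomials $\chi$ of degree at most $j$. Taking $\chi=\pi$ and $\chi=(1-t)\pi'$, we find that the last integral is $I_1\pi'(0)/\pi(0)=-I_1\,j(j+\alpha+3)/(\alpha+1)$. Consequently,
\[
I_1=\frac{2n+2}{2m+1},\qquad I_2=\frac{I_1}{\alpha-1}\Bigl(\alpha+2+\frac{2j(j+\alpha+3)}{\alpha+1}\Bigr)\sim\frac{n^3}{m^3}.\qedhere
\]
\end{proof}

The energy of a cell function turns out to depend, up to constants, only on its total degree. To see this, we expand it in the three permuted bases of $W_n$, one for each edge direction.

\begin{lemma}\label{lem:cell}
For $2\le m<n$, we have $\|\phi_{m,n}\|_{s,\K}^2\sim\|\phi_{m,n}\|_{\widetilde H^s(\K)}^2\sim n^{2s}\sigma_s(n)$.
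\end{lemma}

\begin{proof}
The case $s=0$ is the normalization. Let $w=\sum_mb_m\phi_{m,n}\in W_n$ with $\sum_mb_m^2=1$.

\emph{Case $s=1$.} Since $\partial_{12}=(2/t)\partial_\xi$,
\[
\|\partial_{12}w\|^2=4\sum_{m,m'}b_mb_{m'}\,(f_m',f_{m'}')\int_0^1g_{m,n}g_{m',n}\,\frac{dt}t .
\]
By Lemmas~\ref{lem:1d} and \ref{lem:g}, this positive semidefinite form is tridiagonal with diagonal entries of order $n^3$. Hence $\|\partial_{12}\phi_{m,n}\|^2\sim n^3$, and $\|\partial_{12}w\|^2\lesssim n^3$ for every normalized $w\in W_n$. The invariance of $W_n$ gives the same upper bound for $\partial_{13}$ and $\partial_{23}$.

\emph{Case $s=1/2$.} For both choices of $I$, Lemmas~\ref{lem:1d} and \ref{lem:g} give
\begin{equation}\label{eq:dir}
\int_0^1|w(\cdot,t)|_I^2\,dt=2\sum_mb_m^2\,|f_m|_I^2\,\frac{2n+2}{2m+1}\sim n\sum_mb_m^2\log m .
\end{equation}
The seminorm $|\cdot|_\R$ is invariant under dilations. For $I=\R$, the left side is therefore a constant multiple of $\int|\zeta\cdot\tau|\,|\mathcal Fw(\zeta)|^2d\zeta$, where $\tau$ is the direction of $\partial_{12}$ and $\mathcal Fw$ is the Fourier transform of the zero extension. Summing over the three directions yields
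\[
\|w\|^2_{\widetilde H^{1/2}(\K)}\sim\|w\|^2_{H^{1/2}(\R^2)}\lesssim n\log n .
\]
The same Fourier identity, applied to a bounded extension of $w$ to $H^{1/2}(\R^2)$, shows that the left side of \eqref{eq:dir} with $I=(-1,1)$ is $\lesssim\|w\|_{1/2,\K}^2$.

By Lemma~\ref{lem:L}, $\sum_{k<l}(\LL_{kl}w,w)\ge n^2$. After permuting the coordinates, we may therefore assume that
\[
\sum_mm(m+1)b_m^2=(\LL_{12}w,w)\ge n^2/3 .
\]
Since $\log m\ge m^2n^{-2}\log n$ for $2\le m\le n$, the right side of \eqref{eq:dir} is then $\gtrsim n\log n$.
\end{proof}

For the edge functions we use the polynomials $q_k:=t^k\ell_k(\xi)$. They satisfy $q_k\in P^k\ominus P^{k-1}$ and $\|q_k\|^{-2}=(2k+1)(2k+2)$.

\begin{lemma}\label{lem:edge}
For all $s$, we have $\|\eps_m\|_{s,\K}^2\gtrsim m^{2s-3}$. For $s=0,1$,
\[
\Bigl\|\sum_m\alpha_m\eps_m\Bigr\|_{s,\K}^2\lesssim\sum_mm^{2s-3}\alpha_m^2 .
\]
\end{lemma}

\begin{proof}
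Direct integration gives $\|\eps_m\|^2\sim m^{-3}$, and $\eps_m\perp P^{m-3}$. The mass matrix is therefore pentadiagonal, which settles $s=0$. The lower bound for $s=1/2$ follows from \eqref{eq:spectral}. In the affine coordinates $x=\lambda_1-\lambda_2$ and $t$, the identity $mL_m-\xi\ell_{m-1}=-\ell_{m-2}$ gives $\partial_x\eps_m=c_mq_{m-1}$ and $\partial_t\eps_m=-c_mq_{m-2}$. Thus $\|\nabla\sum_m\alpha_m\eps_m\|^2\sim\sum_m\alpha_m^2/m$.
\end{proof}

\subsection{Bounds for the coefficients}

\begin{lemma}\label{lem:edgecoef}
For $v\in P^p$, the coefficients \eqref{eq:alpha} satisfy
\[
\sum_mm^{2s-3}\alpha_m^2\lesssim p^{4-4s}\sigma_s(p)\|v\|_{s,\K}^2 .
\]
\end{lemma}

\begin{proof}
\emph{Case $s=0$.} Integration by parts in \eqref{eq:alpha} gives $\alpha_m^2\lesssim m\|v\|_\infty^2+m^3\|v\|_{L^2(e)}^2$. The sum is thus $\lesssim\|v\|_\infty^2+p\|v\|_{L^2(e)}^2\lesssim p^4\|v\|^2$.

\emph{Case $s=1/2$.} From
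\begin{equation}\label{eq:ode}
(1-\xi^2)L_m''=-m(m-1)L_m
\end{equation}
we get $\sum_m\alpha_m^2/(m(m-1))=\int_{-1}^1(v_e|_e)^2(1-\xi^2)^{-1}d\xi$. On $e$, the function $v_e=v-v_V$ vanishes at the endpoints, so Markov's inequality gives $|v_e|\lesssim\min\{1,p^2(1-\xi^2)\}\|v\|_\infty$. The integral is therefore $\lesssim\log p\,\|v\|_\infty^2$, and \eqref{eq:inv2} applies.

\emph{Case $s=1$.} Let $\|v\|_{1,\K}=1$ and $g=v|_e$. The trace theorem and \eqref{eq:inv1} give $\|g\|_{H^{1/2}}\lesssim1$ and $\|g\|_{H^1}\lesssim p$. By the definition of the interpolation norm, there are $g_N\in H^1(-1,1)$, $N=1,2,4,\dots$, with
\[
\|g-g_N\|\lesssim N^{-1},\qquad\|g_N\|_{H^1}\lesssim N,\qquad g_N=g\ \text{ for }N\ge p .
\]
The differences $\delta_N=g_N-g_{N/2}$ satisfy $\|\delta_N\|\lesssim N^{-1}$ and $\|\delta_N\|_\infty^2\lesssim\|\delta_N\|\|\delta_N\|_{H^1}\lesssim1$.

Let $M<2p$ be a power of two, and let $\chi$ be a polynomial of degree less than $M$ with $\|\chi\|=1$. Then $|(g_M',\chi)|\lesssim M$, and for $N>M$,
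\[
|(\delta_N',\chi)|\le2\|\delta_N\|_\infty\|\chi\|_\infty+\|\delta_N\|\|\chi'\|\lesssim M .
\]
At most $O(\log(4p/M))$ of these differences are nonzero. Since the $c_m\ell_{m-1}$ are orthonormal, we obtain $\sum_{m\le M}\alpha_m^2\lesssim M^2\log^2(4p/M)$. Summing over dyadic blocks gives
\[
\sum_m\frac{\alpha_m^2}m\lesssim\sum_MM\log^2(4p/M)\lesssim p .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cellcoef}
For $v\in P^p$, the components $w_n$ in \eqref{eq:split} satisfy
\begin{gather*}
\sum_n\|w_n\|^2\lesssim p^4\|v\|^2,\qquad\sum_nn^2\|w_n\|^2\lesssim p^2\log p\,\|v\|_{1/2,\K}^2,\\
\sum_nn^3\|w_n\|^2\lesssim p\,\|v\|_{1,\K}^2 .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: a maximum principle.} By \eqref{eq:ode}, the edge part solves
\[
(1-\xi^2)\partial_\xi^2v_e+t^2\partial_t^2v_e=0\qquad\text{on }(-1,1)\times(0,1).
\]
Hence $\pm v_e+\delta\xi^2$ has no interior maximum for any $\delta>0$. Now $v_e$ vanishes for $\xi=\pm1$ and for $t=0$, and it equals $v-v_V$ for $t=1$. We conclude that $\|v_e\|_\infty\le2\|v\|_\infty$, and so $\|v_I\|_\infty\le8\|v\|_\infty$. With \eqref{eq:inv2}, this proves the first estimate. Markov's inequality gives $|v_I|\lesssim\min\{1,p^2\lambda_k\}\|v\|_\infty$, whence
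\begin{equation}\label{eq:pot}
(\mu v_I,v_I)\lesssim\log p\,\|v\|_\infty^2 .
\end{equation}

\emph{Step 2: splitting the edge parts.} With $\beta_m=\alpha_mc_m/(2m-1)$, so that $\beta_m^2\sim\alpha_m^2/m$, we have
\[
v_e=\sum_m\beta_m(q_m-q_{m-2})+\sum_m\beta_m(1-t^2)q_{m-2}=y_e+z_e,
\]
where
\[
y_e=\sum_{k\ge2}a_kq_k,\qquad z_e=-\beta_2q_0-\beta_3q_1+\sum_m\beta_m(1-t^2)q_{m-2}.
\]
Setting $t=1$ shows that $a_k$, $k\ge2$, is the coefficient of $\ell_k$ in the Legendre expansion of $g=v|_e$. Interpolation between $\sum a_k^2/k\lesssim\|g\|^2$ and $\sum ka_k^2\lesssim\|g'\|^2$ gives $\sum a_k^2\lesssim\|g\|^2_{H^{1/2}}$. Thus
\[
E(y_e)=\sum_{k\ge2}k(k+2)a_k^2\|q_k\|^2\lesssim\|v\|_{1,\K}^2 .
\]
The polynomial $(1-t^2)q_{m-2}$ lies in $P^m\ominus P^{m-3}$, and its squared norm is of order $m^{-4}$. The spectral decomposition of $\LL_0$ therefore gives $E(z_e)\lesssim\sum m^{-2}\beta_m^2$ and $\|\LL_0z_e\|^2\lesssim\sum\beta_m^2$. Altogether, $v_I=Y-Z$ with $Y=v-\sum_ey_e$ and $Z=v_V+\sum_ez_e$, and
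\begin{equation}\label{eq:YZ}
E(Y)\lesssim\|v\|_{1,\K}^2,\quad E(Z)\lesssim\|v\|_\infty^2+\sum_{e,m}\frac{\alpha_m^2}{m^3},\quad\|\LL_0Z\|^2\lesssim\|v\|_\infty^2+\sum_{e,m}\frac{\alpha_m^2}m .
\end{equation}

\emph{Step 3: the second estimate.} Insert \eqref{eq:pot} and \eqref{eq:YZ} into \eqref{eq:G}. Then apply \eqref{eq:inv1}, \eqref{eq:inv2}, and Lemma~\ref{lem:edgecoef}, all with $s=1/2$.

\emph{Step 4: the third estimate.} Let $\|v\|_{1,\K}=1$. Lemmas~\ref{lem:edge} and \ref{lem:edgecoef}, together with \eqref{eq:inv2} and \eqref{eq:YZ}, give $\|\LL_0Z\|^2+\|\nabla v_I\|^2\lesssim p$. By Hardy's inequality, also $\|\mu v_I\|^2\lesssim p$.

Put $S=\sum_nn^3\|w_n\|^2$ and $\chi=\sum_nnw_n$. Then $\|\chi\|^2\le S$ and $E(\chi)\le(\LL\chi,\chi)\lesssim pS$. Therefore
\[
S\le(v_I,\LL\chi)=E(Y,\chi)-(\LL_0Z,\chi)+(\mu v_I,\chi)\lesssim(pS)^{1/2},
\]
that is, $S\lesssim p$.
\end{proof}

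\subsection{Extremal polynomials}

The lower bounds rest on a kernel of Jackson type. For $r\in\mathbb N$ let
\[
\psi_r(\lambda)=\lambda\Bigl(\frac{\sin r\theta}{r\sin\theta}\Bigr)^4,\qquad\lambda=\cos^2\theta .
\]
This is a polynomial of degree $2r-1$ in $\lambda$, with $\psi_1(\lambda)=\lambda$, $\psi_r(0)=0$, and $\psi_r(1)=1$. On $[0,1]$,
\begin{equation}\label{eq:psi}
0\le\psi_r(\lambda)\le\min\{1,r^{-4}(1-\lambda)^{-2}\}.
\end{equation}

\begin{lemma}\label{lem:spike}
We have $\|\psi_r(\lambda_1)\|_{s,\K}^2\lesssim r^{4s-4}$. There is an absolute constant $c>0$ such that the coefficients \eqref{eq:alpha} of $\psi_r(\lambda_1)$ satisfy $\alpha_m^2\gtrsim m$ for $2\le m\le cr$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\|\psi_r(\lambda_1)\|^2=\int_0^1\psi_r^2\,(1-\lambda)\,d\lambda\lesssim r^{-4}$. The other norms are bounded by \eqref{eq:inv1} and interpolation. Since $\int_0^1\psi_r\lesssim r^{-2}$, integration by parts gives
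\[
\frac{\alpha_m}{c_m}=1-\int_{-1}^1\psi_r\Bigl(\frac{1+\xi}2\Bigr)\ell_{m-1}'\,d\xi\ge1-C\frac{m^2}{r^2}.\qedhere
\]
\end{proof}

The next lemma provides two polynomials that no diagonal matrix can distinguish.

\begin{lemma}\label{lem:pair}
There are $v,w\in P_0^p$ whose coefficients agree up to signs and which satisfy
\[
\|v\|=\|w\|=1,\qquad\|v\|_{\widetilde H^s(\K)}\lesssim p^s,\qquad\|w\|_{s,\K}\gtrsim p^{2s}.
\]
\end{lemma}

\begin{proof}
By interpolation and \eqref{eq:inv1}, it suffices to treat $s=1$. We may assume $p\ge5$. Put $r=\lfloor(p-1)/4\rfloor$ and $b(t)=\psi_r(4t(1-t))$, a polynomial of degree at most $p-3$. We have $b\gtrsim1$ for $|2t-1|\le1/(2r)$. Together with \eqref{eq:psi}, this gives $\int_0^1b\sim\int_0^1b^2\sim1/p$. The polynomial $v=\lambda_1\lambda_2\lambda_3\,b(t)$ then satisfies
\[
\|v\|^2\sim p^{-1},\qquad\|\nabla v\|^2\lesssim\int_0^1\bigl(b^2+t(1-t)(b')^2\bigr)\,dt\lesssim p .
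\]

Let $\pi_j$ be the orthonormal polynomials for the weight $t^5(1-t)^2$, with $\pi_j(0)>0$. Up to a fixed factor and signs, $\phi_{2,j+3}=\lambda_1\lambda_2\lambda_3\pi_j(t)$. We have $\pi_j(0)\sim(j+1)^{11/2}$, and $t^{11/4}(1-t)^{5/4}|\pi_j(t)|\lesssim1$ by \cite[Theorem~7.32.2]{Sze}. In the expansion $b=\sum_{j\le p-3}b_j\pi_j$, it follows that $|b_j|\lesssim1/p$, while $\sum_jb_j^2\sim1/p$. Hence $|b_j|\gtrsim1/p$ for at least a fixed fraction of the indices, and
\[
\sum_j|b_j|\,\pi_j(0)\gtrsim p^{11/2}.
\]
Define $w=\lambda_1\lambda_2\lambda_3\sum_j|b_j|\pi_j(t)$. In the coordinates $(\lambda_1,\lambda_2)$, the last sum equals $\partial_1\partial_2w(0,0)$. By Markov's inequality and \eqref{eq:inv2}, it is $\lesssim p^4\|\nabla w\|$. Thus $\|\nabla w\|\gtrsim p^{3/2}$, and it remains to divide $v$ and $w$ by their common norm.
\end{proof}

\section{Condition numbers of the Galerkin matrix}\label{sec:main}

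\subsection{The hierarchical basis and its scalings}

In this subsection the basis is that of Definition~\ref{def:basis}. Define the diagonal matrix $D_*$ by
\begin{equation}\label{eq:Dstar}
(D_*)_{\nu\nu}=h_\nu^{2-2s}\cdot\begin{cases}1&\text{for a hat function},\\ m^{2s-3}&\text{for an edge function of degree }m,\\ n^{4s}&\text{for a cell function of degree }n.\end{cases}
\end{equation}

\begin{lemma}\label{lem:global}
\begin{enumerate}[(i)]
\item $A\lesssim D_*$.
\item The entries of $D_J$ are equivalent to those in \eqref{eq:Dstar} with $n^{4s}$ replaced by $n^{2s}\sigma_s(n)$.
\item For $u\in\widetilde S^p(\T)$, let $\uu_1$ and $\widetilde\uu$ be the coefficient vectors of $J_hu$ and $u-J_hu$. Then
\begin{align*}
\uu_1^TD_J\uu_1\sim\uu_1^TD_*\uu_1&\lesssim\Lambda_s\|u\|_s^2,\\
\widetilde\uu^TD_J\widetilde\uu&\lesssim p^{4-4s}\sigma_s(p)\|u\|_s^2,\\
\widetilde\uu^TD_*\widetilde\uu&\lesssim\bigl(p^{4-4s}\sigma_s(p)+p^{2s}\bigr)\|u\|_s^2 .
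\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $s=0,1$, apply Lemmas~\ref{lem:edge} and \ref{lem:dyadic} on each element and scale. The weights for $s=1/2$ are the geometric means of those for $s=0$ and $s=1$, so this case follows by interpolating the map $\uu\mapsto u$.

(ii) For cell functions, combine Lemmas~\ref{lem:loc}(i) and \ref{lem:cell}. For hat and edge functions, the upper bound is contained in part (i). The lower bound follows from Lemmas~\ref{lem:loc}(i) and \ref{lem:edge}.

(iii) The first line follows from \eqref{eq:Lambda} and Lemma~\ref{lem:loc}(ii). For the other two, apply \eqref{eq:inv2} and Lemmas~\ref{lem:edgecoef} and \ref{lem:cellcoef} to $(u-J_hu)\circ F_K$, and sum with Lemma~\ref{lem:loc}(ii). For $s=1/2$ we use $n\log n\le n^2$, and for $s=1$ we use $n^4\le pn^3$.
\end{proof}

All lower bounds in this subsection come from four test functions.
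\begin{itemize}
\item Let $u^{\rm lin}$ be a maximizer in \eqref{eq:Lambda}.
\item Let $u^{\rm pk}=\psi_r(\varphi_z)$, where $\varphi_z$ is a hat function and $r=\lceil p/2\rceil$. Lemma~\ref{lem:spike} gives the first of the following bounds for $s=0,1$, and interpolation gives it for $s=1/2$:
\begin{equation}\label{eq:pk}
\|u^{\rm pk}\|_s^2\lesssim h_z^{2-2s}p^{4s-4},\quad(\uu^{\rm pk})^TD_J\uu^{\rm pk}\gtrsim h_z^{2-2s}\sigma_s(p),\quad|\uu^{\rm pk}|^2\gtrsim p^2 .
\end{equation}
The other two bounds hold because the coefficient of $\varphi_z$ is $1$, and because $1+\sum_{2\le m\le cr}m^{2s-2}\sim\sigma_s(p)$ and $1+\sum_{2\le m\le cr}m\sim p^2$.
\item Let $u^v$ and $u^w$ be the polynomials of Lemma~\ref{lem:pair}, mapped to one element $K$ and extended by zero. Their coefficient vectors have Euclidean norm $1$, and Lemma~\ref{lem:loc}(i) gives
\begin{equation}\label{eq:vw}
\|u^v\|_s^2\lesssim h_K^{2-2s}p^{2s},\qquad\|u^w\|_s^2\gtrsim h_K^{2-2s}p^{4s}.
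\end{equation}
\end{itemize}

\begin{theorem}[no scaling]\label{thm:plain}
If $\T$ is quasi-uniform, then $\kappa(A)\sim p^6+p^{4s}h^{-2s}$.
\end{theorem}

\begin{proof}
The upper bound follows from \cite[Theorem~4.6]{FMPR}, which states in all three cases that
\[
h^{2s-2}p^{-4s}\|u\|_s^2\lesssim|\uu|^2\lesssim\bigl(h^{2s-2}p^{6-4s}+h^{-2}\bigr)\|u\|_s^2 .
\]
For the lower bound, $u^w$ gives $\lambda_{\max}(A)\gtrsim h^{2-2s}p^{4s}$. The functions $u^{\rm pk}$ and $u^{\rm lin}$ give $\lambda_{\min}(A)\lesssim h^{2-2s}p^{4s-6}$ and $\lambda_{\min}(A)\lesssim h^{2-2s}/\Lambda_s\sim h^2$.
\end{proof}

The remaining results on triangles do not require quasi-uniformity.

\begin{theorem}[Jacobi scaling]\label{thm:jacobi}
We have
\[
\lambda_{\max}(D_J^{-1}A)\sim\frac{p^{2s}}{\sigma_s(p)},\qquad\frac1{\lambda_{\min}(D_J^{-1}A)}\sim\Lambda_s+p^{4-4s}\sigma_s(p).
\]
Consequently, $\kappa(D_J^{-1}A)\sim p^{4-2s}+\Lambda_s\,p^{2s}/\sigma_s(p)$.
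\end{theorem}

\begin{proof}
Lemma~\ref{lem:global}(i) and (ii) give $A\lesssim D_*\lesssim p^{2s}\sigma_s(p)^{-1}D_J$. This bound is attained by $u^w$, in view of \eqref{eq:vw} and $(\uu^w)^TD_J\uu^w\lesssim h_K^{2-2s}p^{2s}\sigma_s(p)$.

Lemma~\ref{lem:global}(iii) gives the upper bound for $1/\lambda_{\min}$. Its first term is attained by $u^{\rm lin}$, and its second by $u^{\rm pk}$, see \eqref{eq:pk}.
\end{proof}

\begin{theorem}[best diagonal scaling]\label{thm:best}
With the infimum taken over all positive diagonal matrices,
\[
\inf_D\kappa(D^{-1}A)\sim\kappa(D_*^{-1}A)\sim\Lambda_s+p^{4-4s}\sigma_s(p)+p^{2s}.
\]
\end{theorem}

\begin{proof}
The upper bound for $D_*$ follows from Lemma~\ref{lem:global}(i) and (iii).

Given $D$, normalize it so that $\lambda_{\max}(D^{-1}A)=1$. Then $A\le D$, and comparing diagonal entries gives $D_J\le D$. By Theorem~\ref{thm:jacobi},
\[
\kappa(D^{-1}A)=\frac1{\lambda_{\min}(D^{-1}A)}\ge\frac1{\lambda_{\min}(D_J^{-1}A)}\gtrsim\Lambda_s+p^{4-4s}\sigma_s(p).
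\]
Moreover, $(\uu^v)^TD\uu^v=(\uu^w)^TD\uu^w$. Hence $\kappa(D^{-1}A)\gtrsim\|u^w\|_s^2/\|u^v\|_s^2\gtrsim p^{2s}$ by \eqref{eq:vw}.
\end{proof}

\begin{remark}
For the hypersingular operator, $D_*$ differs from $D_J$, up to constants, only in the cell functions. Multiplying their diagonal entries by $n/\log n$ lowers the condition number by the factor $p/\log p$, at no extra cost per iteration.
\end{remark}

\subsection{Other bases containing the hat functions}

From now on $s=1/2$. The \emph{modified basis} arises from Definition~\ref{def:basis} by replacing $\eps_m$ with
\[
\eta_m=t^mf_m(\xi)\propto\lambda_1\lambda_2\,t^{m-2}P_{m-2}^{(2,2)}(\xi).
\]
It is again hierarchical, and its functions have the same supports as before. Let $D_\dagger$ be the diagonal matrix with entries $h_\nu$ for hat functions, $h_\nu m$ for edge functions of degree $m$, and $h_\nu n^2$ for cell functions of degree $n$.

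\begin{theorem}\label{thm:other}
\begin{enumerate}[(i)]
\item Consider any basis of $\widetilde S^p(\T)$ that consists of the hat functions and of functions vanishing at all vertices. Let $B$ be symmetric, positive definite, and block diagonal with respect to these two groups. Then $\kappa(B^{-1}A)\gtrsim p^2$. If the block of the hat functions is diagonal, then $\kappa(B^{-1}A)\gtrsim\Lambda_{1/2}+p^2$.
\item For the modified basis, $\kappa(D_\dagger^{-1}A)\sim\Lambda_{1/2}+p^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Normalize $\lambda_{\max}(B^{-1}A)=1$, so that $B_{zz}\ge A_{zz}\gtrsim h_z$ for all vertices $z$. The hat function coefficients of $u^{\rm pk}$ form a unit vector. Hence $(\uu^{\rm pk})^TB\uu^{\rm pk}\gtrsim h_z$, while $\|u^{\rm pk}\|_{1/2}^2\lesssim h_zp^{-2}$. If the hat block is diagonal, $u^{\rm lin}$ contributes the term $\Lambda_{1/2}$.

(ii) By (i), only the upper bound remains. The $\eta_m$ of one edge are $L^2$-orthogonal, with $\|\eta_m\|^2\sim1/m$. Lemma~\ref{lem:dyadic} gives
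\begin{equation}\label{eq:eta}
\Bigl\|\sum_m\gamma_m\eta_m\Bigr\|^2\sim\sum_m\frac{\gamma_m^2}m,\qquad\Bigl\|\sum_m\gamma_m\eta_m\Bigr\|_{1,\K}^2\lesssim\sum_mm^3\gamma_m^2 .
\end{equation}
Thus $A\lesssim D_\dagger$, as in Lemma~\ref{lem:global}(i).

For the converse, let \eqref{eq:split} now refer to the modified basis, with $v_e=\sum_m\gamma_m\eta_m$. Denote the vertices of $\K$ by $z_k$, and set
\[
[v]^2=\sum_kv(z_k)^2+\sum_{e,m}m\gamma_m^2+\sum_nn^2\|w_n\|^2 .
\]
This norm does not depend on $p$, since the basis is hierarchical. As in Lemma~\ref{lem:global}(iii), it suffices to prove
\begin{equation}\label{eq:goal}
[v]\lesssim p\,\|v\|_{1/2,\K}\qquad\text{for }v\in P^p .
\end{equation}

\emph{Step 1: polynomials vanishing at the vertices.} Let $v$ be such a polynomial with $\|v\|_{1/2,\K}=1$. The trace theorem, interpolation, and \eqref{eq:inv1} give
\[
\sum_m\gamma_m^2\sim\|v\|_{L^2(e)}^2\lesssim\|v\|^2_{H^{9/16}(\K)}\lesssim p^{1/4}.
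\]
Hence $\sum m\gamma_m^2\lesssim p^{5/4}$. By \eqref{eq:eta} and \eqref{eq:inv1}, $\|v_I\|\lesssim p^{1/8}$ and $\|\nabla v_I\|\lesssim p^{13/8}$. Hardy's inequality then yields $(\mu v_I,v_I)\lesssim p^{7/4}$.

Next, $E(v)\lesssim p$ by \eqref{eq:spectral}. The part of $v_e$ with $N/2<m\le N$ has degree at most $N$ and squared norm $\lesssim N^{-1}p^{1/4}$, so its $E$-energy is $\lesssim Np^{1/4}$. The triangle inequality over dyadic $N$ gives $E(v_e)\lesssim p^{5/4}$. With \eqref{eq:G}, we conclude that
\begin{equation}\label{eq:gain}
[v]\lesssim p^{7/8}\|v\|_{1/2,\K}\qquad\text{if $v\in P^p$ vanishes at the vertices.}
\end{equation}

\emph{Step 2: general polynomials.} The difference $\psi_{2r}(\lambda_k)-\psi_r(\lambda_k)$ vanishes at the vertices and has degree less than $4r$. By \eqref{eq:gain} and Lemma~\ref{lem:spike}, its norm $[\cdot]$ is $\lesssim r^{-1/8}$. Telescoping from $\psi_1(\lambda_k)=\lambda_k$ shows that $[\psi_r(\lambda_k)]\lesssim1$ whenever $r$ is a power of two.

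Choose such an $r\sim p$ with $2r-1\le p$, and put $v^\circ=v-\sum_kv(z_k)\psi_r(\lambda_k)$. Lemma~\ref{lem:spike} and \eqref{eq:inv2} give $\|v^\circ\|_{1/2,\K}\lesssim\|v\|_{1/2,\K}$. Therefore
\[
[v]\lesssim p^{7/8}\|v\|_{1/2,\K}+\|v\|_\infty\lesssim p\,\|v\|_{1/2,\K},
\]
which is \eqref{eq:goal}.
\end{proof}

We can now quantify the loss incurred when a diagonal matrix takes the place of the patch solvers of \cite{FMPR}. Let $A_1$ be the block of $A$ belonging to the hat functions, and let $B_1$ be symmetric with $B_1\sim A_1$. On meshes generated by newest vertex bisection, the local multilevel preconditioner in \cite[Proposition~5.4]{FMPR} is such a matrix, with constants depending on the initial mesh.

\begin{corollary}
Replace the hat block of $D_*$, or of $D_\dagger$, by $B_1$. The resulting condition number has the order $p^2\log p$ for the basis of Definition~\ref{def:basis}, and $p^2$ for the modified basis. For either basis, no positive definite hat block combined with a diagonal matrix for the remaining functions gives a smaller order.
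\end{corollary}

\begin{proof}
Let $B$ be the resulting matrix, and let $D$ stand for $D_*$ or $D_\dagger$. Splitting $u$ into its hat part and the remainder gives $A\lesssim B$. Since $B_1\sim A_1$ and $A\lesssim D$, we have $B\lesssim D$. Thus
\[
\uu^TB\uu\lesssim\|J_hu\|_{1/2}^2+\widetilde\uu^TD\widetilde\uu,
\]
and the upper bounds follow from Lemma~\ref{lem:global}(iii) and \eqref{eq:goal}.

The lower bound $p^2$ is Theorem~\ref{thm:other}(i). For the original basis, let $B$ be any matrix of the stated form, normalized so that $\lambda_{\max}(B^{-1}A)=1$. Only one hat function occurs in $u^{\rm pk}$, so $(\uu^{\rm pk})^TB\uu^{\rm pk}\ge(\uu^{\rm pk})^TD_J\uu^{\rm pk}$. Now \eqref{eq:pk} gives the bound $p^2\log p$.
\end{proof}

\subsection{The Gau\ss--Lobatto basis on quadrilaterals}

Let $\xi_i=\cos\theta_i$ and $\rho_i$, $0\le i\le p$, be the Gau\ss--Lobatto nodes and weights. We recall from \cite{BM,Can} that neighboring angles $\theta_i$ differ by $\sim1/p$, that $\rho_i\sim p^{-1}(\sin\theta_i+p^{-1})$, and that polynomials $g$ of degree $p$ satisfy
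\begin{equation}\label{eq:GL}
\|g\|^2\sim\sum_i\rho_i\,g(\xi_i)^2,\qquad\|g'\|^2\lesssim\sum_i\rho_i^{-1}g(\xi_i)^2 .
\end{equation}
The second bound follows from the equivalence of the $H^1$-seminorms of $g$ and of its piecewise linear interpolant.

\begin{theorem}\label{thm:GL}
Let $\T$ be a regular, quasi-uniform, shape regular mesh of parallelograms with at least one vertex not on $\partial\Gamma$. Let $A$ be the matrix of $a_{1/2}$ in the tensor product Gau\ss--Lobatto nodal basis of degree $p$. Then
\[
\lambda_{\max}(A)\sim h/p,\qquad\lambda_{\min}(A)\sim h^2/p^2,\qquad\kappa(A)\sim p/h .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:GL}, $\|u\|_0^2$ and $\|u\|_1^2$ are bounded by weighted sums of the squared nodal values, with weights $h^2\rho_i\rho_j$ and $\rho_i/\rho_j+\rho_j/\rho_i$. Their geometric mean is $h(\rho_i^2+\rho_j^2)^{1/2}\lesssim h/p$. Interpolation gives $\lambda_{\max}\lesssim h/p$.

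Conversely, let $\xi_i$ be a node closest to $0$, and let $l$ be its Lagrange polynomial. Then $\|l'\|^2\lesssim p$, so $l\ge1/2$ on an interval of length $\gtrsim1/p$. The basis function $u$ corresponding to $l\otimes l$ satisfies $\|u\|_{1/2}^2\gtrsim\|u\|_{L^4(\Gamma)}^2\gtrsim h/p$.

As in Lemma~\ref{lem:loc}(iii), there is a piecewise bilinear $u$ with $\|u\|_{1/2}\sim\|u\|_0\sim1$. By \eqref{eq:GL}, $|\uu|^2\gtrsim p^2h^{-2}$. Hence $\lambda_{\min}\lesssim h^2/p^2$.

For the reverse bound, put $G(\theta)=g(\cos\theta)$. The separation of the angles and Bernstein's inequality give
\[
\sum_ig(\xi_i)^2\lesssim\int_0^\pi\bigl(pG^2+p^{-1}(G')^2\bigr)\,d\theta\lesssim p\int_{-1}^1\frac{g^2}{\sqrt{1-\xi^2}}\,d\xi .
\]
By the fractional Hardy inequality, the last integral is $\lesssim\|\bar g\|^2_{H^{1/4}(\R)}$ for every extension $\bar g$ of $g$. Let $v$ be a tensor product polynomial on the reference square $\widehat S$, and apply this estimate in both variables to a bounded extension of $v$ to $H^{1/2}(\R^2)$. Since $(1+\zeta_1^2)^{1/4}(1+\zeta_2^2)^{1/4}\le(1+|\zeta|^2)^{1/2}$, we obtain
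\[
\sum_{i,j}v(\xi_i,\xi_j)^2\lesssim p^2\|v\|^2_{H^{1/2}(\widehat S)} .
\]
Scaling and summing over the elements gives $|\uu|^2\lesssim p^2h^{-2}\|u\|_{1/2}^2$.
\end{proof}

\begin{remark}
In \cite[Remark~4.15]{FMPR}, the bound $\kappa(A)\lesssim p^{5/2}+p^{-1/2}h^{-1}$ is stated for this basis, conditionally on an interpolation property of the discrete spaces. Theorem~\ref{thm:GL} shows that this bound fails, for instance when $h\sim p^{-3}$. The discrepancy comes from a different step. The appendix of \cite{FMPR} bounds the squared coefficient norm of the piecewise bilinear function $J_hu$ by $h^{-2}\|J_hu\|_0^2$. This is correct for hierarchical bases, but a nodal basis requires an additional factor $p^2$.
\end{remark}

\end{document}
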